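\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\title{Memory cost of likelihood evaluation, prediction and simulation for the discretely observed fractional Ornstein-Uhlenbeck process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies the working memory needed to handle, in one pass, $N$ observations with mesh $\Delta_N$ of the solution of $dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t$. The parameters are known, $H\neq\frac12$ and $\lambda\Delta_N$ is bounded. Memory is the logarithm of the number of internal states. The update rules are arbitrary, and neither their description nor their running time is counted. Evaluation of the log-likelihood and prediction have the same sharp threshold: slightly above it the total error can be made to vanish in probability, and slightly below it the error of every algorithm diverges. The threshold is $(\log N)^3/(24\pi^2)$ for all $H>\frac12$, with an explicit correction depending on the mesh for $H<\frac12$. Simulation is much cheaper: memory $O(\log N)$ suffices to generate the whole sample within total variation distance $1/N$.
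\end{abstract}

\section{Introduction}

For a diffusion observed on a grid, the Markov property makes the basic statistical computations recursive. The likelihood is a product of transition densities, and the current value is all that is needed to forecast or to simulate the next one. For the classical Ornstein-Uhlenbeck process, each of these tasks can be carried out on a sample of size $N$ with a few numbers of $O(\log N)$ digits.

The fractional Ornstein-Uhlenbeck process (fOU) solves
$$dY_t=-\lambda Y_t\,dt+\sigma\,dW^H_t,$$
where $W^H$ is a fractional Brownian motion, and it loses the Markov property as soon as $H\ne\frac12$. Brouste and Iacus \cite{BI} proposed estimators of $(\lambda,\sigma,H)$, together with software for estimation and simulation. Their estimators are functions of three running sums, so they too need only $O(\log N)$ digits. The exact likelihood and the best forecast, however, depend on the entire past, and the circulant method \cite{WC} used in their software stores the entire path. This raises the question of how much of the past really has to be kept.

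The usual approach is to replace the fractional process by a linear Markov system, starting from its representation as a superposition of Ornstein-Uhlenbeck processes \cite{CC,Harms}. For $H<\frac12$, Bayer and Breneis \cite{BB} obtain a strong error $\exp(-c\sqrt m)$ with $m$ factors. A numerical study for fractional Gaussian noise is given in \cite{SMR}. Related streaming constructions appear in differential privacy \cite{DMPST}, and the state, context and stability requirements of long-memory forecasting are studied in \cite{Song}. Rates of this kind suggest keeping about $(\log N)^2$ numbers of $\log N$ digits each, for any of the three tasks. They do not say what an arbitrary nonlinear algorithm can achieve. Unrestricted finite memory is a classical model in statistics and in computer science \cite{HC,AMS}, and it is known that generating a process may take less memory than predicting it \cite{LA} (see also \cite{FM}).

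We are not aware of an earlier determination of this cost for a fractional process. We prove the following, for known parameters, $H\neq\frac12$ and bounded $\lambda\Delta_N$. Among all one-pass algorithms, the memory needed to evaluate the log-likelihood, or to predict with vanishing cumulative regret, is $M_N+O((\log N)^{5/2})$, where
\begin{equation}\label{eq:M}
M_N=\frac1{24\pi^2}\times
\begin{cases}
(\log N)^3,& H>\frac12,\\[1mm]
(\log N)^3-\dfrac{2-4H}{3-4H}\Big[\log_+\big(N(\lambda\Delta_N)^{\frac2{1-2H}}\big)\Big]^3,& H<\frac12.
\end{cases}
\end{equation}
The lower bound holds even though the log-likelihood is a single number, required only at the end and only up to a bounded error. For simulation, on the other hand, the order $(\log N)^3$ is far from optimal. The sample is within total variation $1/N$ of a time-inhomogeneous hidden Markov chain with $N^{O(1)}$ states.

Several tools are borrowed. Integral representations of autoregressive coefficients are used in \cite{Inoue}, and Zolotarev's bound is applied to Hankel matrices in \cite{BT}. Splitting the past into geometrically growing blocks is standard in fast convolution \cite{SLL}. Our lower bound adds up small losses along the stream, in the spirit of \cite{BGW} but by a different argument. The simulator combines periodic embedding \cite{WC}, a multiscale pyramid \cite{BA} and auxiliary bond variables \cite{ES}.

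Section \ref{sec:model} defines the model and the algorithms, and describes the dependence of the sample on its past. Section \ref{sec:lik} proves the upper and lower bounds for the likelihood and for prediction. Section \ref{sec:sim} constructs the simulator.

\section{Model specification}\label{sec:model}

Let $W^H$ be a standard fractional Brownian motion and
$$Y_t=y_0-\lambda\int_0^tY_s\,ds+\sigma W^H_t,\qquad X_n=Y_{n\Delta_N},\quad n=1,\dots,N.$$
Throughout, $H\in(0,1)\setminus\{\frac12\}$ is fixed. The values of $H$, $y_0$, $\lambda\ge0$, $\sigma>0$ and $\Delta_N$ are known, and
$$\kappa:=\lambda\Delta_N\le\bar\kappa$$
for a fixed $\bar\kappa$. No condition is imposed on $N\Delta_N$. Constants $c,C>0$ may change from line to line. They depend only on $H$ and $\bar\kappa$, as do the constants in $O(\cdot)$ and $\asymp$, and all statements are for $N$ large enough. We write
$$L=\log N,\qquad R=\lceil e^{\sqrt L}\rceil,\qquad \ell=\log R,\qquad \vartheta_N=e^{-\sqrt L/2}.$$
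Note that $R$ is larger than any power of $L$ and smaller than any positive power of $N$.

\subsection{One-pass algorithms}

A \emph{reader} with $K$ states is a recursion $S_n=\Psi_n(S_{n-1},X_n)\in\{1,\dots,K\}$ with $S_0$ fixed. It issues forecasts $\widehat X_n$, which are functions of $(n,S_{n-1})$, and a final value $\widehat{\mathcal L}_N$, which is a function of $S_N$. All these maps are arbitrary Borel maps. They may depend on $N$, on the parameters, and on a random seed independent of the data.

A \emph{simulator} with $K$ states draws, at step $n$, an output and a new state $S_n$ from a probability kernel that depends on $(n,S_{n-1})$. It has no other access to its earlier outputs or random draws. In both cases the \emph{memory} is $\log K$. Division by $\log 2$ converts it to bits.

Let $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and let $m_n$ and $v_n$ be the conditional mean and variance of $X_n$ given $\mathcal F_{n-1}$. The variables $\eps_n=(X_n-m_n)/\sqrt{v_n}$ are independent and standard normal. The log-likelihood and the cumulative regret of the forecasts are
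$$\mathcal L_N=-\frac12\sum_{n=1}^N\log(2\pi v_n)-\frac12Q_N,\quad Q_N=\sum_{n=1}^N\eps_n^2,\qquad
\mathcal R_N=\sum_{n=1}^N\frac{(\widehat X_n-m_n)^2}{v_n}.$$
The $v_n$ are deterministic. The two problems are linked by the identity
\begin{equation}\label{eq:link}
\sum_{n=1}^N\frac{(X_n-\widehat X_n)^2}{v_n}-Q_N=\mathcal R_N-2\sum_{n=1}^N\eps_n\frac{\widehat X_n-m_n}{\sqrt{v_n}},
\end{equation}
in which the last sum is a martingale with predictable variation $\mathcal R_N$.

\subsection{Dependence on the past}

Put $\bar X_n=(X_n-e^{-\kappa n}y_0)/(\sigma\Delta_N^H)$, $\bar X_0=0$ and $U_n=\bar X_n-e^{-\kappa}\bar X_{n-1}$. By self-similarity, $(U_n)$ has the law of $(\int_{n-1}^ne^{-\kappa(n-s)}dW^H_s)$. It therefore extends to a stationary Gaussian sequence on $\mathbb Z$, with covariance $\gamma(k)=\frac1{2\pi}\int_{-\pi}^\pi e^{ik\theta}f(\theta)\,d\theta$, where
\begin{equation}\label{eq:f}
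f(\theta)=\sum_{l\in\mathbb Z}C_H|\theta+2\pi l|^{\alpha}\,\frac{|1-e^{-\kappa-i\theta}|^2}{\kappa^2+(\theta+2\pi l)^2},\qquad \alpha=1-2H,
\end{equation}
and $C_H=\Gamma(2H+1)\sin\pi H$. Define
$$F(x)=x^\alpha+\kappa^2,\qquad a(x)=\frac{x^\alpha}{F(x)},\qquad h(s)=\log_+\big(Ne^{-s}a(e^{-s})^2\big),\qquad h_k=h(k\ell).$$
Both $\log F$ and $\log a$ are $|\alpha|$-Lipschitz functions of $\log x$, and $|\alpha|<1$. Thus $h$ is $3$-Lipschitz, and $0\le h(s)\le(L-s)_+$. For $s\geq0$, up to a bounded error, $\log a(e^{-s})$ equals $0$ if $\alpha<0$ and $-(\alpha s+2\log\kappa)_+$ if $\alpha>0$. An elementary integration gives
\begin{equation}\label{eq:sumh}
\frac{\ell}{8\pi^2}\sum_{k\ge0}h_k^2=\frac1{8\pi^2}\int_0^\infty h(s)^2ds+O(L^{5/2})=M_N+O(L^{5/2}).
\end{equation}

Let $\psi$ be the outer function in the unit disc with $|\psi(e^{i\theta})|^2=f(\theta)$ and $\psi(0)>0$, and write $1/\psi(z)=\sum_{k\ge0}\varphi_kz^k$. Let $\varsigma$ be the sign of $H-\frac12$. For $r>0$ we set $q=q(r)=(1-r)/(1+r)$.

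\begin{lem}\label{lem:rep}
(i) For $0<|\theta|\le\pi$, $f(\theta)\asymp F(|\theta|)$ and $|f^{(i)}(\theta)|\le C_i|\theta|^{-i}F(|\theta|)$ for all $i$.

(ii) For $k\ge1$, $\gamma(k)=\varsigma\int q^{k-1}\nu(dr)$, where $\nu$ is a positive measure on $(0,1)$ of mass at most $C$, with density $\asymp r^\alpha$ on $(0,\frac12]$.

(iii) We have $\sum\varphi_k^2\le C$. For $k\geq1$, $\varphi_k=-\varsigma\int q^{k-1}\omega(dr)$, where $\omega$ is a positive measure on $(0,C]$ with $\omega((0,x])\le Cx\,a(x)F(x)^{-1/2}$ for all $x>0$.
\end{lem}

\begin{proof}
The term $l=0$ in \eqref{eq:f} is $|\theta|^\alpha$ times a uniformly smooth function $\asymp1$. The other terms add up to a uniformly smooth function $\asymp\kappa^2+\theta^2$. This proves (i). Since $F(\theta)\le F(x)(1+(\theta/x)^\alpha)$, we get $\int x(x^2+\theta^2)^{-1}f(\theta)\,d\theta\le CF(x)$ for bounded $x$. Comparison with the Poisson and Fej\'er kernels yields, for bounded $r$,
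\begin{equation}\label{eq:poisson}
\int_{-\pi}^\pi\frac{1-q^2}{|1-qe^{i\theta}|^2}f(\theta)\,d\theta\le CF(r),\qquad \Var(U_1+\dots+U_n)\le CnF(1/n).
\end{equation}

By scaling, $|\xi|^\alpha=c\int_0^\infty k_u(\xi)u^{\alpha-1}du$, where $k_u(\xi)=u^2/(u^2+\xi^2)$ if $\alpha<0$ and $k_u(\xi)=1-u^2/(u^2+\xi^2)$ if $\alpha>0$. With $r=\tanh\frac u2$, $r_\kappa=\tanh\frac\kappa2$ and $v=\tan^2\frac\theta2$, we have
$$\sum_l\frac1{u^2+(\theta+2\pi l)^2}=\frac{r(1+v)}{2u(r^2+v)},\qquad
|1-e^{-\kappa-i\theta}|^2=(1+e^{-\kappa})^2\,\frac{r_\kappa^2+v}{1+v}.$$
Inserting these formulas in \eqref{eq:f} and using partial fractions, we obtain
$$f(\theta)=\tilde f(v):=f(\pi)+\varsigma\int\frac{\mu(dr)}{r^2+v}.$$
Here $\mu$ is, up to a factor $\asymp1$, the image of the measure $u^\alpha r\,(r^2-r_\kappa^2)(u^2-\kappa^2)^{-1}du$. The latter density is $\asymp\min(u^{1+\alpha},u^{\alpha-2})$. So $\mu$ has mass at most $C$ and density $\asymp r^{1+\alpha}$ on $(0,\frac12]$. For $k\geq1$, the $k$-th Fourier coefficient of
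\begin{equation}\label{eq:four}
\frac1{r^2+v}=\frac{|1+e^{i\theta}|^2}{(1+r)^2|1-qe^{i\theta}|^2}\qquad\text{is}\qquad\frac{q^{k-1}}{r(1+r)^2},
\end{equation}
and (ii) follows.

The bound on $\sum\varphi_k^2$ holds because $\int1/f\le C$. The function $\tilde f$ has no zero off the real axis, on $(0,\infty)$, or for $|v|\ge C$. Hence $\varsigma/\tilde f$ is analytic outside $[-C,0]$, including at infinity, and it maps the upper half-plane into itself. By the Herglotz representation,
$$\frac1{\tilde f(v)}=\frac1{f(\pi)}-\varsigma\int\frac{\mu^*(dr)}{r^2+v}$$
for a positive measure $\mu^*$ on $[0,C]$. For bounded $x$,
$$\frac{\mu^*([0,x])}{6x^2}\le\Big|\frac1{\tilde f(x^2)}-\frac1{\tilde f(2x^2)}\Big|\le\frac{Cx^\alpha}{F(x)^2},$$
and in particular $\mu^*(\{0\})=0$. On the circle $1/\psi=\bar\psi/f$. So \eqref{eq:four} and Fubini's theorem give the formula for $\varphi_k$, with $\omega(dr)=\psi(q)\mu^*(dr)/(r(1+r)^2)$. By Jensen's inequality and \eqref{eq:poisson}, $0<\psi(q)\le CF(r)^{1/2}$. Therefore $\omega((x/2,x])\le Cx^{1+\alpha}F(x)^{-3/2}$. The logarithm of the right side has derivative in $[c,2]$ with respect to $\log x$, and summation over dyadic intervals ends the proof.
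\end{proof}

For integers $1\le\tau<\tau'\le\infty$, define the random vector
$$\zeta[\tau,\tau')=\Big(\sum_{\tau\le k<\tau'}\varphi_{k+j}U_{-k}\Big)_{0\le j<N}.$$
It is the contribution of the observations of ages $\tau,\dots,\tau'-1$ to the next $N$ values of the autoregression.

\begin{lem}\label{lem:block}
(i) Every coordinate of $\zeta[\tau,\tau')$ has variance at most $C/\tau$. For $\tau'=\infty$ the series converges in $L^2$.

(ii) Let $\tau'\le\min(3R\tau,N^3)$, and let $\rho_1^2\ge\rho_2^2\ge\cdots$ be the eigenvalues of $\Cov\zeta[\tau,\tau')$. There is an integer $p\le CL$ such that
$$\rho_{p+i}\le R^2a(1/\tau)\exp\Big(-\frac{\pi^2i}{\log(C\tau'/\tau)}\Big)+N^{-50},\qquad i\ge0.$$

(iii) There is a subspace $\mathcal V$ of dimension at most $CL^{3/2}$ with $\Es\operatorname{dist}(\zeta[1,\infty),\mathcal V)^2\le R^{-8}$.
\end{lem}

\begin{proof}
On the support of $\omega$ we have $|q|\le e^{-cr}$. Lemma \ref{lem:rep} then gives
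$$|\varphi_n|+n|\varphi_n-\varphi_{n+1}|\le Cn^{-1}F(1/n)^{-1/2}.$$
By summation by parts and \eqref{eq:poisson}, the sum of $\varphi_nU_{-n}$ over any subinterval of $[m,2m)$ has standard deviation at most $Cm^{-1/2}$. This proves (i).

For (ii), let $Z=(U_{-\tau}+\dots+U_{-k})_{\tau\le k<\tau'}$, so that $\Es|Z|^2\le C\tau'^2F(1/\tau')$. Sum by parts. Up to its sign and to a boundary term in a fixed line, $\zeta[\tau,\tau')$ is the image of $Z$ under the matrix with entries
$$\int q^{j}q^{k-1}(1-q)\,\omega(dr).$$
We split this integral at $r_1=L/\tau'$ and $r_2=C_1L/\tau$, with $C_1$ large.

The part $r>r_2$ has entries at most $N^{-100}$ in modulus. For $r<r_1$ we have $k(1-q)\le2L$. We may then replace $q^{k-1}$ by the first $O(L)$ terms of $\sum_i\binom{k-1}{i}(q-1)^i$, with an error at most $N^{-100}$, and this leaves a matrix of rank $O(L)$. These two errors account for the term $N^{-50}$.

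The remaining part is a submatrix of the positive Hankel matrix $\mathsf G$ of the quadratic form $g\mapsto\int_{[r_1,r_2]}g(q)^2(1-q)\,\omega(dr)$ on power series with square summable real coefficients. We have $\|\mathsf G\|\le\tr\mathsf G\le C\omega((0,r_2])$, whence
$$\|\mathsf G\|\,(\Es|Z|^2)^{1/2}\le CL^2R^{3/2}a(1/\tau).$$
Zolotarev's bound (see \cite[Section 3]{BT}) states that there exist $x_1,\dots,x_i>0$ with
$$\max_{r_1\le r\le r_2}\prod_{l=1}^i\Big(\frac{r-x_l}{r+x_l}\Big)^2\le4\exp\Big(-\frac{\pi^2i}{\log(4r_2/r_1)}\Big).$$
The product is the square, at $q(r)$, of the Blaschke product with zeros $q(x_l)$. Multiplication by this Blaschke product is an isometry onto a subspace of codimension $i$. So the $(i+1)$-th eigenvalue of $\mathsf G$ is at most $\|\mathsf G\|$ times the right side, and (ii) follows.

For (iii), split the ages into the $O(\sqrt L)$ intervals $[R^k,R^{k+1})$ with $R^k<N^2$, and a tail. By (i) the tail has mean square norm $O(1/N)$. By (ii) each other piece is within mean square distance $R^{-10}$ of a subspace of dimension $O(L)$.
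\end{proof}

By part (i), the series $\eps_n^\infty=\sum_{k\ge0}\varphi_kU_{n-k}$ converges in $L^2$. Its transfer function is $1/\psi$, so it is the standardized innovation of $U$ given the infinite past. Consequently, for every $t$,
\begin{equation}\label{eq:innov}
\sum_{k=t+1}^n\varphi_{n-k}U_k=\eps_n^\infty-\zeta^t_{n-t-1},\qquad t<n\le t+N,
\end{equation}
where $\zeta^t$ has the law of $\zeta[1,\infty)$ and is a function of $(U_k)_{k\le t}$. The $\eps^\infty_n$, $n>t$, are independent standard normal variables, independent of $(U_k)_{k\le t}$.

\section{Likelihood evaluation and prediction}\label{sec:lik}

By \eqref{eq:link}, good forecasts give a good value of the likelihood. We therefore construct a predictor for the upper bound, and prove the lower bound for the likelihood.

\subsection{A procedure that attains the threshold}

Old observations are summarized in registers that are seldom rewritten. Such registers undergo few roundings, so they can be kept with few digits.

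\begin{thm}\label{thm:upper}
Let $H\ne\frac12$ and $\lambda\Delta_N\le\bar\kappa$. There is a reader with memory at most $M_N+CL^{5/2}$ such that
$$\Ps\big(|\widehat{\mathcal L}_N-\mathcal L_N|\le\vartheta_N\ \text{ and }\ \mathcal R_N\le\vartheta_N\big)\ge1-\vartheta_N.$$
\end{thm}

\begin{proof}
We first allow the registers to hold arbitrarily large integers, and bound their range afterwards. The reader keeps $\bar X_{n-1}$ to precision $N^{-20}$, so it knows $U_n$ to that precision when $X_n$ arrives. The main task is to approximate $T_n=\sum_{1\le k<n}\varphi_{n-k}U_k$.

\medskip\noindent\emph{Step 1: the registers.} For an interval $I\subset[1,t]$, let $z_t(I)\in\mathbb R^N$ have coordinates $\sum_{k\in I}\varphi_{n-k}U_k$ for $n>t$, and $0$ for $n\le t$. Set
$$t_0=t,\qquad t_k=R^k(\lfloor t/R^k\rfloor-1)_+\quad(k\ge1).$$
At time $t$, level $k$ is responsible for the indices in $(t_{k+1},t_k]$. Cutting this interval at the multiples of $R^{k+1}$ gives at most two pieces. Each piece $I$ has a register, whose coordinates $n>t$ approximate those of $z_t(I)$. The sum of the $(t+1)$-th coordinates of all registers is the approximation $\widehat T_{t+1}$.

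Level $k$ is modified only when $R^k$ divides $t$. At such a time, if $k\ge1$, the register of the block $(t-2R^k,t-R^k]$, if any, is removed from level $k-1$ and added to the appropriate register of level $k$. Level $0$ receives $z_t(\{t\})$ instead. After these transfers, each register of level $k$, with piece $I$, is compressed in three operations:
\begin{itemize}
\item its coordinates $n\le t$ are set to zero;
\item it is projected on the $d=\lceil CL^{3/2}\rceil$ leading eigenvectors of $\Cov z_t(I)$, or on the whole range of this matrix if its rank is smaller;
\item each coefficient in this eigenbasis is rounded at random, without bias, to one of the two nearest multiples of $\delta_k=R^{-4}\sqrt{R^k/N}$.
\end{itemize}
At that time the ages $t+1-i$ of the indices $i$ of level $k$ lie in $[R^k,3R^{k+1})$. Thus Lemma \ref{lem:block}(ii) applies. We choose $d$ so that the discarded component of $z_t(I)$ has $L^2$ norm at most $N^{-30}$.

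\medskip\noindent\emph{Step 2: the error.} The errors in the registers obey a linear recursion. It is driven by the discarded components, by the errors on the $U_t$, and by the rounding errors.

Follow one injected error vector. It stays in one register at a time, and only orthogonal projections act on it. Each coordinate that it contributes to $\widehat T$ is erased before the next projection on eigenvectors. Its total contribution to $\widehat T-T$ is therefore its image under a deterministic contraction.

There are at most $4N$ compressions, so the first two kinds of error contribute $O(N^{-18})$ in $L^2$. The rounding errors are martingale differences. At level $k$ there are at most $2N/R^k$ of them, each of squared norm at most $d\delta_k^2$. There are $O(\sqrt L)$ levels, and hence
\begin{equation}\label{eq:T}
\Es|\widehat T-T|^2\le CL^2R^{-8}.
\end{equation}

\medskip\noindent\emph{Step 3: the size of the registers.} The rounding errors present in a register of level $k$ were made at levels $k'\le k$ during the last $2R^{k+1}$ steps. The bounds on their squared norms add up to at most
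$$\sum_{k'\le k}4R^{k+1-k'}d\,\delta_{k'}^2\le CL^2R\,\delta_k^2.$$
Let $\rho_i^2$ be the eigenvalues of $\Cov z_t(I)$. By Azuma's inequality and the Gaussian tail bound, outside an event of probability $O(1/N)$, the $i$-th stored integer is at most $L\rho_i/\delta_k+2R$ in modulus, for all registers and all times.

Suppose that the piece has ages $[\tau,\tau')$, and put $\Lambda=\log(C\tau'/\tau)$. By Lemma \ref{lem:block}, the logarithm of the number of possible contents is at most
$$CpL+Cd\ell+\sum_{i\ge0}\Big(\frac{h_k}2-\frac{\pi^2i}\Lambda\Big)_+\le\frac{\Lambda h_k^2}{8\pi^2}+CL^2.$$
The two pieces of a level have adjacent ranges of ages, so their values of $\Lambda$ add up to at most $\ell+C$. By \eqref{eq:sumh}, all the registers together use memory at most $M_N+CL^{5/2}$.

\medskip\noindent\emph{Step 4: the beginning of the sample.} Let $V_n=\varphi_0U_n+T_n$. This sequence generates the filtration $(\mathcal F_n)$. By \eqref{eq:innov}, $\Cov V=\mathrm{Id}+\mathsf K$ with $\mathsf K=\Cov\zeta[1,\infty)$. By Lemma \ref{lem:block}, $\mathsf K_{nn}\le C$, and a spectral truncation $\mathsf K'=AA^\top$, where $A$ has $O(L^{3/2})$ columns, satisfies $\tr(\mathsf K-\mathsf K')\le R^{-8}$.

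Let $\Pi,\Pi'$ be the strictly lower triangular matrices of one-step predictors for the covariances $\mathrm{Id}+\mathsf K$ and $\mathrm{Id}+\mathsf K'$. Let $D,D'$ be the diagonal matrices of prediction variances. Then $\mathrm{Id}\preceq D'\preceq D\preceq C\,\mathrm{Id}$ and $(\mathrm{Id}-\Pi')(\mathrm{Id}-\Pi')^\top\preceq D'$. Therefore
$$\Es|(\Pi'-\Pi)V|^2=\Es|(\mathrm{Id}-\Pi')V|^2-\tr D\le C\tr(\mathsf K-\mathsf K')\le CR^{-8}.$$
If $A_n$ denotes the $n$-th row of $A$, then
$$(\Pi'V)_n=A_n\Big(\mathrm{Id}+\sum_{k<n}A_k^\top A_k\Big)^{-1}\sum_{k<n}A_k^\top V_k.$$
The reader keeps the last sum to precision $N^{-20}$, with $\widehat V_k=\varphi_0U_k+\widehat T_k$ in place of $V_k$. It forecasts $U_n$ by $((\Pi'\widehat V)_n-\widehat T_n)/\varphi_0$, and forecasts $X_n$ accordingly. The exact conditional mean of $U_n$ is $((\Pi V)_n-T_n)/\varphi_0$. Since $D\succeq\mathrm{Id}$,
$$\mathcal R_N^{1/2}\le|(\Pi'-\Pi)V|+|(\mathrm{Id}-\Pi')(\widehat T-T)|+N^{-10}.$$
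By \eqref{eq:T}, $\Es\mathcal R_N\le R^{-7}$.

Finally, the reader accumulates $\sum(X_n-\widehat X_n)^2/v_n$ to precision $N^{-20}$. By \eqref{eq:link}, this gives $\Es|\widehat{\mathcal L}_N-\mathcal L_N|\le CR^{-7/2}$.

Outside an event of probability $O(1/N)$, the $O(L^{3/2})$ auxiliary numbers stay below $N^C$ in modulus, so they use memory $O(L^{5/2})$. We send the reader to an absorbing state if any range is exceeded, and conclude by Markov's inequality.
\end{proof}

\subsection{Lower bound for arbitrary procedures}

A single cut in the stream does not explain the cost, because an error of order one made at one time is harmless. The proof shows that the losses at different times add up, whatever the algorithm does. At a typical time the state must then describe the past very precisely.

\begin{thm}\label{thm:lower}
Let $H\ne\frac12$ and $\lambda\Delta_N\le\bar\kappa$. There is a constant $C_0$ such that every reader with memory at most $M_N-C_0L^{5/2}$ satisfies
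$$\Ps\big(|\widehat{\mathcal L}_N-\mathcal L_N|\le1/\vartheta_N\big)\le C\vartheta_N\qquad\text{and}\qquad\Ps\big(\mathcal R_N\le1/\vartheta_N\big)\le C\vartheta_N.$$
\end{thm}

\begin{proof}
By conditioning on the seed, we may assume that the reader is deterministic. Fix an integer $t\in[N/3,2N/3]$, and write $\eps'=(\eps_1,\dots,\eps_t)$ and $\eps''=(\eps_{t+1},\dots,\eps_N)$. By the Cholesky decomposition, an invertible lower triangular matrix maps $(\bar X_{t+1},\dots,\bar X_N)$ to
$$y=b+\eps'',$$
where $b=b(\eps')\in\mathbb R^{N-t}$ is linear in $\eps'$. On $\mathbb C^{N-t}$ we also use the norm $\|u\|_*^2=\sum_k|u_k|^2/k$.

\medskip\noindent\emph{Step 1: a coarse description of $b$ is cheap.} Consider
$$V'=\Big(\sum_{k=t+1}^n\varphi_{n-k}U_k+e^{-\kappa}\bar X_t\,\varphi_{n-t-1}\Big)_{t<n\le N}.$$
This is an invertible linear function of $(\bar X_{t+1},\dots,\bar X_N)$. By \eqref{eq:innov}, $\Cov(V'|\mathcal F_t)\succeq\mathrm{Id}$. So $y$ is the image of $V'$ under a contraction, and $b$ is the image of $\Es(V'|\mathcal F_t)$ under the same contraction.

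By \eqref{eq:innov} and Lemma \ref{lem:block}, $\Es|b|^2\le CN^2$, and $b$ is within mean square distance $R^{-8}$ of a subspace of dimension $O(L^{3/2})$. Consequently, there are at most $\exp(CL^{5/2})$ sets of Euclidean diameter at most $1$, which we call \emph{cells}, whose union contains $b$ with probability at least $1-CR^{-8}$.

\medskip\noindent\emph{Step 2: a fine description of $b$ is expensive.} We claim that
\begin{equation}\label{eq:ball}
\sup_{b_0}\Ps\big(\|b-b_0\|_*^2\le R^8/N\big)\le\exp(-M_N+CL^{5/2}).
\end{equation}
Consider the levels $k\ge1$ with $R^{k+2}\le N/4$. Divide $[k\ell,(k+1)\ell]$ into $d_k=\lfloor\ell h_k/(2\pi^2)\rfloor$ equal intervals and take their midpoints as nodes, ignoring the levels with $d_k=0$. There are at most $L^2$ nodes $s_j$ in all, and they are at least $1/L$ apart. Put
$$q_j=q(e^{-s_j}),\qquad g_j(z)=\frac{(1-q_j^2)^{1/2}}{1-q_jz}=\sum_{i\geq0}g_{j,i}z^i.$$
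For a node of level $k$, define the forward and backward filtered observations
$$A_j^+=\sum_{i<R^{k+2}}g_{j,i}U_{t+2+i},\qquad A_j^-=\sum_{i<R^{k+2}}g_{j,i}U_{t-i}.$$
Let $G_k$ be the covariance matrix of the $A_j^+$ of level $k$, which is also that of the $A_j^-$. Let $\mathsf M=\Cov(A^+,A^-)$, with all levels included.

For a node of level $k$ we have $A_j^+=\langle w_j,y\rangle$, where $w_j$ is supported on the first $R^{k+2}+1$ coordinates. The Gram matrix of these $w_j$ is at most $G_k$. Let $Z_j=\Es(A_j^+|\mathcal F_t)=\langle w_j,b\rangle$. On the event in \eqref{eq:ball}, the level $k$ part of $Z$ lies in a fixed ellipsoid of volume at most $(2R^6\sqrt{R^k/N})^{d_k}(\det G_k)^{1/2}$. Moreover $\Cov Z\succeq\mathsf M(\Cov A^-)^{-1}\mathsf M^\top$, and $\det\Cov A^-\le\prod_k\det G_k$ by Fischer's inequality. Bounding the density of $Z$ by its maximum, we find that the probability in \eqref{eq:ball} is at most
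\begin{equation}\label{eq:det}
|\det\mathsf M|^{-1}\prod_k\big(2R^6\sqrt{R^k/N}\big)^{d_k}\det G_k.
\end{equation}
The invertibility of $\mathsf M$, and hence of the two covariance matrices, is shown below.

We estimate the determinants first for the untruncated filters. If $q=q(e^{-s})$, then $(1-q^2)^{1/2}g_j(q)=1/\cosh\frac{s-s_j}2$. Cauchy's determinant formula reads
\begin{equation}\label{eq:cauchy}
\det\Big[\frac1{\cosh\frac{s_i-s_j'}2}\Big]=\frac{\prod_{i<j}\sinh\frac{s_i-s_j}2\sinh\frac{s'_i-s'_j}2}{\prod_{i,j}\cosh\frac{s_i-s'_j}2}.
\end{equation}
For $s'=s$ it equals $e^{-E}$, where $E=\sum_{i\ne j}\phi(s_i-s_j)$ and $\phi(s)=-\log|\tanh\frac s2|$. Let $E_k$ be the same sum restricted to level $k$.

The function $\phi$ decreases on $(0,\infty)$, where its integral is $\pi^2/4$. For $x\ge1/L$ it follows that
$$2\sum_{i\ge1}\phi(ix)=\frac{\pi^2}{2x}+O(\log L),\qquad\sum_{i\ge1}i\,\phi(ix)=O(L^2).$$
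The second estimate also bounds the contribution of the pairs of nodes separated by a given boundary between levels. Hence
\begin{equation}\label{eq:energy}
E_k=2\sum_{1\le i<d_k}(d_k-i)\phi\Big(\frac{i\ell}{d_k}\Big)=\frac{\pi^2d_k^2}{2\ell}+O(L^2),\qquad E=\sum_kE_k+O(L^{5/2}).
\end{equation}

In $L^2(d\theta/2\pi)$, the Gram matrix $G_k^0$ of the $g_j$ of level $k$ has determinant $e^{-E_k}$. Multiplying each $g_j$ by the Blaschke product of the preceding $q_i$ of that level gives an orthonormal basis of their span. Every $g$ in the span thus satisfies $|g|^2\le\|g\|_2^2\sum_j|g_j|^2$ on the circle. By \eqref{eq:poisson}, $G_k\preceq R^2F(R^{-k})G_k^0$, so that
\begin{equation}\label{eq:G}
\log\det G_k\le d_k\log F(R^{-k})-E_k+Cd_k\ell.
\end{equation}

By Lemma \ref{lem:rep}(ii), $\varsigma\mathsf M_{ij}=\int q\,g_i(q)g_j(q)\,\nu(dr)$. In the variable $s=-\log r$, the positive measure $q(1-q^2)^{-1}\nu(dr)$ has density $\asymp e^{-\alpha s}$ for $s\ge1$. By Andr\'eief's identity, $|\det\mathsf M|$ is the integral of the square of \eqref{eq:cauchy} against this measure, over increasing sequences $s'$. Restrict the integral to $|s_j'-s_j|\le L^{-4}$ for all $j$. There the logarithm of \eqref{eq:cauchy} is $-E+O(L)$, and so
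\begin{equation}\label{eq:Mdet}
\log|\det\mathsf M|\ge\sum_kd_k\log(R^{-k\alpha})-2E-CL^{5/2}.
\end{equation}

Truncation of the filters changes the entries of $G_k$ and $\mathsf M$ by at most $N^Ce^{-2R}$. The positive definite matrices $G_k^0$ and the untruncated $\varsigma\mathsf M$ have norms at most $N^C$ and determinants at least $e^{-CL^3}$. Their smallest eigenvalues are therefore at least $e^{-CL^3}$, which is much larger than this change. So \eqref{eq:G} and \eqref{eq:Mdet} remain valid for the truncated filters.

Combining \eqref{eq:energy}, \eqref{eq:G} and \eqref{eq:Mdet}, the logarithm of \eqref{eq:det} is at most
$$\sum_k\Big(-\frac{d_kh_k}2+\frac{\pi^2d_k^2}{2\ell}\Big)+CL^{5/2}\le-\frac\ell{8\pi^2}\sum_kh_k^2+CL^{5/2}.$$
Only a bounded number of nonzero terms of \eqref{eq:sumh} are missing, each of size $O(L^{5/2})$. This proves \eqref{eq:ball}.

\medskip\noindent\emph{Step 3: the losses add up.} Let $\widehat Q$ be any function of the final state of a reader with $K$ states. Fix $\tau$ with $1/R\le|\tau|\le1$ and set
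$$\Xi=\exp\big(i\tau(\widehat Q-Q_N)\big).$$
For a given past $\eps'$, define the entire function of $w=(w_{t+1},\dots,w_N)$
$$B(w)=\Es\big[\Xi\,e^{w\cdot\eps''-w\cdot w/2}\,\big|\,\eps'\big]=\sum_\beta c_\beta(\eps')\frac{w^\beta}{\sqrt{\beta!}}.$$
The dot product is bilinear, and the $c_\beta(\eps')$ are the coefficients of $\Xi$ in the orthonormal Hermite basis in the variables $\eps''$. By the Cauchy-Schwarz inequality, for $j>t$,
$$D_j^2:=\sup_{|w|\le3}|\partial_jB(w)|^2\le2e^{18}\sum_\beta|c_\beta(\eps')|^2\beta_j2^{-|\beta|}.$$
Let $\Xi_\beta$, $\beta\in\mathbb N^N$, be the Hermite coefficients of $\Xi$ in all $N$ variables. Parseval's identity gives
$$\Es D_j^2\le\varpi_j:=2e^{18}\sum_{\beta\in\mathbb N^N}|\Xi_\beta|^2\beta_j2^{-(\beta_j+\dots+\beta_N)}.$$
The numbers $\varpi_j$ do not depend on $t$. For every $\beta$,
$$\sum_j\beta_j2^{-(\beta_j+\dots+\beta_N)}\le\sum_{k\ge1}2^{-k}=1.$$
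Since $|\Xi|=1$, we get $\sum_j\varpi_j\le C$. By averaging, we may now choose $t\in[N/3,2N/3]$ so that
\begin{equation}\label{eq:D}
\Es\sum_{k=1}^{N-t}\frac{D_{t+k}^2}k\le\frac{CL}N.
\end{equation}

\medskip\noindent\emph{Step 4: two pasts with the same state.} Let two pasts lead to the same state $S_t$. We index the associated objects by $1$ and $2$, and put $u=b_2-b_1$. The output $\widehat Q$ is a function of $(S_t,y)$, whereas $Q_N=|\eps'|^2+|\eps''|^2$. As functions of $\eps''=z$, therefore,
$$\Xi_2(z)=c_0\,e^{2i\tau u\cdot z}\,\Xi_1(z+u),\qquad|c_0|=1.$$
A translation in the Gaussian integral gives
$$B_2(w)=c_0\,e^{-2\tau^2|u|^2}\,e^{2i\tau u\cdot w}\,B_1\big(w+(1+2i\tau)u\big).$$
Differentiating at $w=0$, we obtain
\begin{equation}\label{eq:key}
2|\tau|\,|B_2(0)|\,\|u\|_*\le\|\nabla B_2(0)\|_*+\|\nabla B_1((1+2i\tau)u)\|_*.
\end{equation}

Suppose that $|\Es\,\Xi|\ge1/R$. Call a past \emph{good} if $|B(0)|\ge1/(2R)$, if $\sum_kD_{t+k}^2/k\le R^2/N$, and if $b$ belongs to a cell. The first condition has probability at least $1/(2R)$, because $\Es B(0)=\Es\,\Xi$ and $|B(0)|\le1$. By \eqref{eq:D} and Step 1, the past is good with probability at least $1/(4R)$.

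For two good pasts with the same state and the same cell, we have $|(1+2i\tau)u|\le3$, and \eqref{eq:key} gives $\|u\|_*\le2R^3/\sqrt N$. Applying \eqref{eq:ball} to each pair formed by a state and a cell, we conclude that
$$\frac1{4R}\le K\exp(-M_N+CL^{5/2}).$$

\medskip\noindent\emph{Step 5: conclusion.} For $C_0$ large, the last inequality is false whenever $\log K\le M_N-\frac12C_0L^{5/2}$. For such a reader, $|\Es e^{i\tau(\widehat Q-Q_N)}|<1/R$ for all $1/R\le|\tau|\le1$. Esseen's inequality \cite[Chapter III]{Petrov} states that $\sup_x\Ps(|Z-x|\le1)\le C\int_{-1}^1|\Es e^{i\tau Z}|\,d\tau$ for any real random variable $Z$. Hence
\begin{equation}\label{eq:anti}
\Ps(|\widehat Q-Q_N|\le x)\le Cx/R,\qquad x\ge1.
\end{equation}
Since $R\ge\vartheta_N^{-2}$, the first assertion follows.

Given a predictor, add a register that accumulates the terms $(X_n-\widehat X_n)^2/v_n$, rounded to multiples of $1/N$, with the total capped at $N^2$. This costs memory $O(L)$, so \eqref{eq:anti} applies to its final value $\widehat Q$. Stop the martingale in \eqref{eq:link} just before its predictable variation exceeds $1/\vartheta_N$. The stopped martingale ends above $1/\vartheta_N$ in modulus with probability at most $\vartheta_N$. Thus
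$$\Ps(\mathcal R_N\le1/\vartheta_N)\le\Ps(|\widehat Q-Q_N|\le4/\vartheta_N)+\vartheta_N+\Ps(Q_N>N^2/2)\le C\vartheta_N.\qedhere$$
\end{proof}

\begin{remark}
For $H=\frac12$, one rounded observation and one accumulator suffice, and the memory is $O(\log N)$. For every fixed $H>\frac12$, the leading term is $(\log N)^3/(24\pi^2)$, whatever the strength of the long-range dependence. The constants in the remainder depend on $H$, and the result is asymptotic: it is not a numerical prescription for moderate $N$.
\end{remark}

\begin{remark}
The mesh affects the leading term only in the rough case. Let $H<\frac12$, $\lambda>0$ and $\Delta_N=N^{-\delta}$. The limit of $M_N/(\log N)^3$ increases from $1/(24\pi^2(3-4H))$ at $\delta=0$ to $1/(24\pi^2)$ at $\delta=\frac12-H$, and then stays constant. The reason is the aliasing term $\kappa^2$ in $F$, which hides the zero of the spectral density at the origin.
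\end{remark}

\section{Simulation procedure}\label{sec:sim}

A reader has to retain many weak dependencies with high precision. A simulator can produce a weak dependence by means of a link that is present only with small probability, and it needs to remember only the links that are present.

\begin{thm}\label{thm:sim}
Let $H\ne\frac12$ and $\lambda\Delta_N\le\bar\kappa$. There is a simulator with memory at most $C\log N$ whose output is within total variation distance $1/N$ of the law of $(X_1,\dots,X_N)$.
\end{thm}

\begin{proof}
\emph{Step 1: a periodic pyramid.} Let $P=2^{\bar k}$ be of order $N^{C_2}$, with $C_2$ large. We construct a $P$-periodic Gaussian sequence $W$ whose increments are close in law to $U$. Put
$$f_*(\theta)=\frac{f(\theta)}{4\sin^2(\theta/2)},\qquad\sigma_k^2=2^kF(2^{-k}),\qquad c_k=2^k\sigma_k^2,\qquad\varrho_k=\frac{\sigma_{k+1}}{\sigma_k}.$$
Then $c_{k+1}\ge2c_k$ and $\varrho_k\le2\beta$, where $\beta=2^{(|\alpha|-1)/2}<1$.

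Choose a smooth even function $m:\mathbb R\to[0,1]$, equal to $1$ for $|\theta|\le\pi/4$ and to $0$ for $|\theta|\ge\pi/2$. On $[-\pi,\pi]$, set $\chi_0=1$ and $\chi_k(\theta)=m(2^{k-1}\theta)^2$ for $k\ge1$. Set also $p_0=1-\chi_2$ and $p_k=\chi_{k+1}-\chi_{k+2}$ for $k\ge1$. The $p_k$ form a partition of unity off the origin, and $p_k\chi_k=p_k$.

For a small constant $\delta>0$, the function $f_{**}=f_*-\delta\sum_kc_k\chi_k$ is positive. Define $2\pi$-periodic functions $g_k$ by
$$g_k(2^k\theta)=\delta+p_k(\theta)f_{**}(\theta)/c_k,\qquad|\theta|\le2^{-k}\pi.$$
We have $g_k\ge\delta$. By Lemma \ref{lem:rep}(i), $g_k$ and each of its derivatives are bounded uniformly in $k$. By construction,
\begin{equation}\label{eq:dec}
f_*(\theta)=\sum_{k\ge0}c_k\,g_k(2^k\theta)\chi_k(\theta),\qquad0<|\theta|\le\pi.
\end{equation}

Level $k\in\{0,\dots,\bar k\}$ consists of the vertices $(k,i)$ with $0\le i<P/2^k$, the index $i$ being read cyclically. The vertex $(k,i)$ has position $2^ki$. Let $\eta_k$ be independent stationary Gaussian sequences on these cycles, whose circulant covariance matrices have symbols $g_k$. Let $\mathcal I$ be the interpolation that inserts zeros between the entries of a sequence and then applies the filter with transfer function $2m$. Define
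$$x_{\bar k}=\eta_{\bar k},\qquad x_k=\varrho_k\,\mathcal Ix_{k+1}+\eta_k,\qquad W=\sigma_0x_0.$$

The operator $\mathcal I$ maps the Fourier mode $\theta\in(-\pi,\pi]$ to $m(\theta/2)$ times the mode $\theta/2$. So $W$ is stationary, and level $k$ contributes the $k$-th term of \eqref{eq:dec} to its symbol. The increments of $W$ therefore have symbol $f$ at all nonzero Fourier frequencies, and $0$ at the origin. Their covariances are Riemann sums for $\gamma$. By Lemma \ref{lem:rep}(i), the error at lags up to $N$ is $O(NP^{-c})$, which is at most $N^{-10}$ for $C_2$ large.

The smallest eigenvalue of $\Cov(U_1,\dots,U_N)$ is at least $c/N$, by \eqref{eq:innov} and $\sum\varphi_k^2\le C$. The formula for the Gaussian relative entropy and Pinsker's inequality now show that $(W_n-W_{n-1})_{1\le n\le N}$ is within total variation $N^{-2}$ of $(U_n)_{1\le n\le N}$.

\medskip\noindent\emph{Step 2: local variables.} Let $n_{k,i}=\lfloor x_{k,i}\rfloor$. To the vertex $(k,i)$ we attach a fractional part, a horizontal difference and a vertical difference:
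$$x_{k,i}-n_{k,i},\qquad n_{k,i}-n_{k,i-1},\qquad n_{k,i}-\varrho_kn_{k+1,\lfloor i/2\rfloor}.$$
At the top level the last one is simply $n_{\bar k,0}$. We denote all these variables by $(y_a)$. Each index $a$ inherits the level and the position of its vertex.

The rows of $\mathcal I$ sum to one and decay faster than any power. By summation by parts, $(\mathcal Iz)_i-z_{\lfloor i/2\rfloor}$ is a combination of the differences $z_j-z_{j-1}$ with rapidly decaying coefficients. Hence $\eta_{k,i}$ is a combination of the $y_a$ of levels $k$ and $k+1$ with rapidly decaying coefficients. The inverse covariance of $\eta_k$ has the smooth symbol $1/g_k$. So the density of $x=(x_{k,i})$ is proportional to
$$\exp\Big(-\frac12\sum_{a,b}J_{ab}y_ay_b\Big),\qquad|J_{ab}|\le CD_{ab}^{-12}.$$
Here $J$ is symmetric and vanishes unless the levels of $a$ and $b$ differ by at most one. We have written $D_{ab}=1+2^{-k}\operatorname{dist}(a,b)$, where $k$ is the lower of the two levels and $\operatorname{dist}$ is the cyclic distance between the positions.

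We shall use the following bound. If nonnegative weights $w_a$ have a bounded total on each level, then
\begin{equation}\label{eq:chi}
\Ps\Big(\sum_aw_ay_a^2>CL\Big)\le N^{-4}.
\end{equation}
To prove it, we may discard the fractional parts and replace $n$ by $x$ in the differences, since this changes each variable by a bounded amount. For $k'>k$, the contribution of $\eta_{k'}$ to $x_k$ is stationary, has standard deviation $O((2\beta)^{k'-k})$, and contains only frequencies $|\theta|\le2^{k-k'}\pi$. Its contribution to a horizontal difference thus has standard deviation $O(\beta^{k'-k})$. By the summation by parts above, the same holds for a vertical difference.

The Cauchy-Schwarz inequality with weights $\beta^{k'-k}$ then bounds the sum in \eqref{eq:chi} by $CL+\sum_{k'}Q_{k'}$, where $Q_{k'}$ is a nonnegative quadratic form in $\eta_{k'}$ with bounded mean. These $O(L)$ forms are independent and satisfy $\Es e^{cQ_{k'}}\le2$. This gives \eqref{eq:chi}.

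\medskip\noindent\emph{Step 3: bonds.} Call $\{a,b\}$ a \emph{bond} if $a\ne b$ and $J_{ab}\ne0$. For $u\in\mathbb Z$, let $\Lambda_u(y)=(1-|y-u|)_+$. Then $\sum_u\Lambda_u(y)=1$ and $\sum_uu\Lambda_u(y)=y$. Put $\Theta(y)=\sum_uu^2\Lambda_u(y)$.

Given $x$, draw independent Poisson counts $c_{ab}(u,v)$, for all bonds and all $u,v\in\mathbb Z$, with the nonnegative means
$$\Big(\tfrac12|J_{ab}|(u^2+v^2)-J_{ab}uv\Big)\Lambda_u(y_a)\Lambda_v(y_b).$$
On each bond at most four of these means are nonzero, and their sum is
$$\mu_{ab}=\tfrac12|J_{ab}|\big(\Theta(y_a)+\Theta(y_b)\big)-J_{ab}y_ay_b.$$
In the joint density of $x$ and the counts, the Poisson factor $e^{-\mu_{ab}}$ cancels the interaction $e^{-J_{ab}y_ay_b}$. The joint density is therefore a product of factors of two kinds. Each factor of the first kind depends only on the counts of one bond. Each factor of the second kind depends only on one $y_a$ and on the counts of the bonds containing $a$.

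Fix $0\le t\le N$. Call the positions $0,\dots,t$ \emph{left} and the other positions \emph{right}. A bond is \emph{crossing} if it has one end on each side. The \emph{ancestors} of a position $s$ are the vertices $(k,\lfloor s/2^k\rfloor)$, $0\le k\le\bar k$. Let $S_t$ consist of
\begin{itemize}
\item the counts on all crossing bonds;
\item the integer parts $n_{k,i}$ at the ancestors of $t$ and at the ancestors of $P-1$.
\end{itemize}
A variable $y_a$ depends on the opposite side only through these integer parts. Given $S_t$, the joint density thus factorizes, so the left and right variables, including the counts on non-crossing bonds, are independent.

Furthermore, $(S_s,W_s)_{s\le t}$ is a function of $S_t$ and the left variables, and $(S_s,W_s)_{s>t}$ is a function of $S_t$ and the right variables. So the law of $(S_{t+1},W_{t+1})$ given the whole past depends only on $S_t$. We have obtained an exact simulator of $(W_0,\dots,W_N)$ with a countable state space.

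\medskip\noindent\emph{Step 4: counting the states.} Call a bond \emph{open} if its total count $c_{ab}$ is positive. The state $S_t$ is determined by the following description.
\begin{itemize}
\item Give the integer parts of the vertical differences along the two lines of ancestors. They determine the $n_{k,i}$ on these lines, from the top down.
\item For each open crossing bond, give $u=\lfloor y_a\rfloor$, $v=\lfloor y_b\rfloor$ and the four counts.
\end{itemize}
Define the cost of a description as the sum of the moduli of the integers in the first item, plus
$$\sum_{\text{open crossing}}\Big[\log\big(D_{ab}^3(1+u^2)(1+v^2)\big)+c_{ab}\Big].$$
On each level there are $O(j)$ crossing bonds with $j\le D_{ab}<j+1$. The sum of $D_{ab}^{-3}$ over the crossing bonds is therefore bounded on each level. It follows that the sum of $e^{-\mathrm{cost}}$ over all descriptions is at most
$$C^{\bar k+1}\prod_{\text{crossing}}(1+CD_{ab}^{-3})\le N^C.$$
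Hence, for any $C'$, at most $N^{C+C'}$ descriptions have cost at most $C'L$.

Put $Y_{ab}=1+y_a^2+y_b^2$, so that $\mu_{ab}\le C|J_{ab}|Y_{ab}$. Given $x$, the costs of the bonds are independent. For the cost of one bond,
\begin{align*}
\log\Es\big(e^{\mathrm{cost}}\,\big|\,x\big)&\le\log\big(1+CD_{ab}^3Y_{ab}^2\,\mu_{ab}e^{2\mu_{ab}}\big)\\
&\le2\mu_{ab}+CD_{ab}Y_{ab}|J_{ab}|^{1/3}\le CD_{ab}^{-3}Y_{ab},
\end{align*}
where we used $\log(1+z)\le3z^{1/3}$. By Markov's inequality, the total cost of the bonds is at most $4L+C\sum_{\text{crossing}}D_{ab}^{-3}Y_{ab}$, except with probability $N^{-4}$. Apply \eqref{eq:chi} to this sum and to the vertical differences in the first item. The total cost is $O(L)$, except with probability $O(N^{-4})$.

Thus, outside an event of probability $O(N^{-3})$, every $S_t$ lies in a prescribed set of at most $N^C$ states.

\medskip\noindent\emph{Step 5: return to the observations.} With $W_n-W_{n-1}$ in place of $U_n$, the recursion for $\bar X$ reads
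$$\bar X_n=W_n+\big(e^{-\kappa}\bar X_{n-1}-W_{n-1}\big).$$
We merge the steps $0$ and $1$, and store the bracket to precision $N^{-C_3}$. Outside an event of probability $O(N^{-2})$ it stays below $N^C$ in modulus, so this costs memory $O(L)$.

The rounded recursion is the exact recursion applied to a sequence $\widetilde W$, where $\widetilde W_n-W_n$ is a function of $W_0,\dots,W_{n-1}$ bounded by $N^{1-C_3}$. The map $W\mapsto\widetilde W$ is a bijection of $\mathbb R^{N+1}$ that preserves Lebesgue measure. If $\Sigma=\Cov(W_0,\dots,W_N)$, the relative entropy of $\widetilde W$ with respect to $W$ is therefore
$$\tfrac12\Es\big(\widetilde W^\top\Sigma^{-1}\widetilde W-W^\top\Sigma^{-1}W\big).$$
We have $\Sigma\succeq\delta\sigma_0^2\,\mathrm{Id}$ and $\tr\Sigma\le N^C$, so this is at most $N^{-4}$ for $C_3$ large.

Finally, send the simulator to an absorbing state whenever it leaves the prescribed sets. The errors in total variation add up to $O(N^{-2})$, which is at most $1/N$.
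\end{proof}

\begin{remark}
The order $\log N$ in Theorem \ref{thm:sim} is optimal when $\lambda\Delta_N\le N^{-\delta}$ for some $\delta\in(0,1)$. Take $t=\lfloor N^\delta\rfloor$, so that $\Var\bar X_t\asymp t^{2H}$, and consider any simulator with $K$ states and error at most $1/N$. The event $|\bar X_{t+1}-e^{-\kappa}\bar X_t|\le C$ has probability at least $\frac12$, but its probability under the product of the two marginal laws is $O(N^{-\delta H})$. The two outputs are independent given $S_t$. The Cauchy-Schwarz inequality over the states then gives $\frac14\le CKN^{-\delta H}$.
\end{remark}

\begin{remark}
Theorems \ref{thm:upper} and \ref{thm:sim} bound the information carried from one observation to the next. They do not bound the size of the tables of coefficients or the time taken by one step. In particular, we do not know whether the transition kernels of Theorem \ref{thm:sim} can be sampled quickly. Theorem \ref{thm:lower} holds however large these other resources are.
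\end{remark}

\end{document}
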